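# The CycleGAN kernel by relabelling

Claude

*Autonomous unpublished manuscript*

## Abstract

CycleGAN learns to translate between two domains from unpaired data, but its loss does not single out one translation. Moriakov, Adler and Teuwen showed that the automorphism group of one domain acts freely and transitively on the set of exact solutions. We give a short proof for arbitrary probability spaces. One exact solution can be used to relabel the second domain so that it coincides with the first, and the theorem then becomes the definition of an automorphism. Relabelling also applies to approximate solutions. We show by example that the published perturbation bound for the extended loss fails in general, prove a corrected bound, and recover the published asymptotic bound unchanged.

## 1 Introduction

In many image translation tasks, such as synthesizing CT scans from MR scans, samples from each domain are plentiful while matched pairs are scarce. CycleGAN (Zhu et al., 2017) trains on unmatched samples, so it is important to know how much its objective says about the translation being learned.

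Let the domains be probability spaces $\mathrm X=(X,\mathcal X,\mu)$ and $\mathrm Y=(Y,\mathcal Y,\nu)$ whose points lie in normed spaces. For measurable maps $G:X\to Y$ and $F:Y\to X$, the *CycleGAN loss* is

$$
\mathcal L(G,F)=D_f(G_*\mu\Vert\nu)+D_f(F_*\nu\Vert\mu)+\alpha_{\rm cyc}\big(\mathbb E_{x\sim\mu}\|FGx-x\|+\mathbb E_{y\sim\nu}\|GFy-y\|\big).
$$

Here $\alpha_{\rm cyc}>0$, juxtaposition denotes composition, $G_*\mu$ is the push-forward of $\mu$, and $D_f$ is an $f$-divergence that vanishes exactly when its arguments are equal. The integrands are assumed measurable, so that the loss is defined. When both domains lie in the same space, one also considers the *extended loss*

$$
\mathcal L_{\rm ext}(G,F)=\mathcal L(G,F)+\alpha_{\rm id}\big(\mathbb E_{x\sim\mu}\|Gx-x\|+\mathbb E_{y\sim\nu}\|Fy-y\|\big),\qquad \alpha_{\rm id}\ge 0 .
$$

The *kernel* is the set of pairs with $\mathcal L(G,F)=0$.

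Galanti et al. (2018) observed that composing a solution with a density-preserving permutation gives another solution, and de Bézenac et al. (2019) studied this ambiguity through optimal transport. Moriakov et al. (2020), cited below as MAT, proved that the kernel, when nonempty, is a principal homogeneous space for the automorphism group of $\mathrm X$. Shrestha and Fu (2024) give a brief argument for the non-uniqueness part. They, and later Shrestha et al. (2026), develop ways of removing the ambiguity.

The proof in MAT treats invariance, freeness and transitivity separately. MAT also point out that the result is an instance of a general fact about isomorphisms in a category, and this is the shortest earlier route known to us. Written out, it still consists of three verifications: isomorphisms compose, they can be cancelled, and any two differ by an automorphism.

Our goal is to replace these verifications by one reduction. The tools are classical: discarding null sets, as in the "mod 0" viewpoint of Rokhlin (1949), and transport of structure along a bijection. We claim no novelty for either. We prove the main theorem in Section 2.1 and treat approximate solutions in Section 2.2. Section 3 contains the counterexample. Appendix A proves two standard facts about divergences, which are needed only in Section 2.2.

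## 2 Theory

### 2.1 The kernel as a principal homogeneous space

We first fix the language of the statement. All four terms of the loss are nonnegative, so $\mathcal L(G,F)=0$ means

$$
G_*\mu=\nu,\qquad F_*\nu=\mu,\qquad FG=\mathrm{id}\ \text{ a.e.},\qquad GF=\mathrm{id}\ \text{ a.e.}\tag{K}
$$

Unlike the loss, (K) does not mention the norms.

As in MAT, we identify maps that agree outside a null set. Preimages of null sets under measure-preserving maps are null, so this identification respects the composition of such maps. For the same reason, deleting null sets from the spaces changes neither the measure-preserving maps nor their composition. In one direction we restrict a map and redefine it on the null set of points whose images were deleted. In the other we extend it by a constant.

An *isomorphism* is a member of a pair satisfying (K). An *automorphism* $\varphi\in\mathrm{Aut}(\mathrm X)$ is a map for which some pair $(\varphi,\psi)$ satisfies (K) with $\mathrm Y=\mathrm X$. The partner $\psi$ is unique, since any other partner satisfies $\psi'=\psi'\varphi\psi=\psi$, and we denote it by $\varphi^{-1}$. (MAT's definition does not require the inverse to preserve measure, but this is automatic: $\psi_*\mu=\psi_*\varphi_*\mu=\mu$.)

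The following theorem comprises Propositions 2.1 and 2.2 of MAT.

**Theorem 2.1 (Kernel as a principal homogeneous space).** *Let $\mathcal L(G,F)=0$. Then $G$ and $F$ are isomorphisms, and:*

1. *$\mathcal L(G\varphi,\varphi^{-1}F)=0$ for every $\varphi\in\mathrm{Aut}(\mathrm X)$;*
2. *every pair in the kernel equals $(G\varphi,\varphi^{-1}F)$ for exactly one $\varphi\in\mathrm{Aut}(\mathrm X)$;*
3. *if $G\varphi=G$ or $\varphi^{-1}F=F$, then $\varphi=\mathrm{id}$.*

*Proof.* By (K), the maps $G,F$ are isomorphisms, and the sets

$$
X_0=\{x:FGx=x\},\qquad Y_0=\{y:GFy=y\}
$$

have full measure. If $FGx=x$, then $GF(Gx)=Gx$. Thus $G(X_0)\subset Y_0$, and symmetrically $F(Y_0)\subset X_0$. So $G$ and $F$ restrict to mutually inverse measure-preserving bijections between $X_0$ and $Y_0$.

Delete the complements of these sets, and relabel each $y\in Y_0$ as $Fy$. Neither operation affects (K) or composition. We may therefore assume that

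$$
\mathrm Y=\mathrm X,\qquad G=F=\mathrm{id}.
$$

Now 1 and 2 say that the pairs satisfying (K) are exactly the pairs $(\varphi,\varphi^{-1})$, which is the definition of $\mathrm{Aut}(\mathrm X)$. Claim 3 says that $\varphi=\mathrm{id}$ if $\varphi$ or its inverse is the identity. ∎

The theorem holds at every pair in the kernel, so $(G,F)\cdot\varphi=(G\varphi,\varphi^{-1}F)$ is a free and transitive right action. The proof does not even use that automorphisms are closed under composition: that is the case $\mathrm Y=\mathrm X$ of claim 1.

### 2.2 Approximate solutions

Away from the kernel the norms matter, and a relabelling must keep track of them. Let $\mu,\nu$ be Borel probability measures on $\mathbb R^n$. Let $\varphi:\mathbb R^n\to\mathbb R^n$ be a measurable bijection that preserves $\mu$ and has a $C$-Lipschitz inverse $\psi$. This includes the setting of MAT, who also assume that the measures have densities and that $\varphi$ is a diffeomorphism. Put

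$$
c=\max(C,1),\qquad h(z)=\|\psi z-z\|,\qquad \delta=\mathbb E_\mu\|\varphi x-x\|=\mathbb E_\mu h .
$$

The last equality holds because $h(\varphi x)=\|\varphi x-x\|$ and $\varphi$ preserves $\mu$.

**Proposition 2.2 (Perturbation bound).** *For all measurable $G,F:\mathbb R^n\to\mathbb R^n$,*

$$
\mathcal L_{\rm ext}(G\varphi,\psi F)\le c\,\mathcal L_{\rm ext}(G,F)+\alpha_{\rm id}\big(\delta+\mathbb E_\nu\min\{h(y),h(Fy)\}\big).
$$

*Proof.* Relabel each point $z$ of the first domain as $\varphi z$. This preserves $\mu$, turns $(G\varphi,\psi F)$ into $(G,F)$, and does not affect divergences (Appendix A). The point labelled $x$ sits at position $\psi x$, so

$$
\begin{aligned}
\mathcal L_{\rm ext}(G\varphi,\psi F)={}&D_f(G_*\mu\Vert\nu)+D_f(F_*\nu\Vert\mu)\\
&+\alpha_{\rm cyc}\big(\mathbb E_\mu\|\psi FGx-\psi x\|+\mathbb E_\nu\|GFy-y\|\big)\\
&+\alpha_{\rm id}\big(\mathbb E_\mu\|Gx-\psi x\|+\mathbb E_\nu\|\psi Fy-y\|\big).
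\end{aligned}
$$

The three integrands containing $\psi$ satisfy

$$
\begin{aligned}
\|\psi FGx-\psi x\|&\le C\|FGx-x\|,\\
\|Gx-\psi x\|&\le\|Gx-x\|+h(x),\\
\|\psi Fy-y\|&\le c\|Fy-y\|+\min\{h(y),h(Fy)\}.
\end{aligned}
$$

For the last line, apply the triangle inequality once through $\psi y$ and once through $Fy$. Taking expectations gives the claim. ∎

Proposition 2.3 of MAT states the bound

$$
\mathcal L_{\rm ext}(G\varphi,\psi F)\le c\,\mathcal L_{\rm ext}(G,F)+2\alpha_{\rm id}\delta.\tag{1}
$$

Our bound implies (1) when $\alpha_{\rm id}=0$ or $F_*\nu=\mu$. In general (1) is false, as Section 3 shows. Its asymptotic consequence, Corollary 2.1 of MAT, is nevertheless true.

**Corollary 2.3 (Asymptotic perturbation bound).** *Suppose that $\mathcal L(G_i,F_i)\to0$, and let*

$$
\overline{\mathcal L}_{\rm id}=\limsup_{i\to\infty}\big(\mathbb E_\mu\|G_ix-x\|+\mathbb E_\nu\|F_iy-y\|\big).
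$$

*Then*

$$
\limsup_{i\to\infty}\mathcal L_{\rm ext}(G_i\varphi,\psi F_i)\le c\,\alpha_{\rm id}\overline{\mathcal L}_{\rm id}+2\alpha_{\rm id}\delta .
$$

*Proof.* If $\alpha_{\rm id}=0$, the claim is immediate from Proposition 2.2. Otherwise we may assume that $\delta$ and $\overline{\mathcal L}_{\rm id}$ are finite. By the same proposition, it suffices to show that

$$
\limsup_i\mathbb E_\nu\min\{h(y),h(F_iy)\}\le\delta .
$$

Let $h_M=\min(h,M)$ for $M>0$. Since $D_f((F_i)_*\nu\Vert\mu)\to0$, Lemma A.1 gives

$$
\mathbb E_\nu h_M(F_iy)\to\mathbb E_\mu h_M\le\delta .
$$

The function $h_M$ is $(C+1)$-Lipschitz, so $h_M(y)\le h_M(F_iy)+(C+1)\|F_iy-y\|$. Hence $\mathbb E_\nu h_M\le\delta+(C+1)\overline{\mathcal L}_{\rm id}$ for every $M$, and $h$ is $\nu$-integrable by monotone convergence.

Finally, considering the cases $h(F_iy)\le M$ and $h(F_iy)>M$ shows that

$$
\min\{h(y),h(F_iy)\}\le h_M(F_iy)+(h(y)-M)_+ .
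$$

Take expectations, let $i\to\infty$, and then let $M\to\infty$. ∎

## 3 A toy example

On the real line, let $\mu$ and $\nu$ be centred Gaussians with standard deviations $1$ and $2$. Let $D_f$ be the Kullback–Leibler or Jensen–Shannon divergence. Take $G=F=\mathrm{id}$ and $\varphi(x)=-x$, so that $C=1$ and $h(z)=2|z|$. All hypotheses of Proposition 2.3 of MAT hold. With $m=\sqrt{2/\pi}$, we have $\delta=2m$ and $\mathbb E_\nu h=4m$.

Both measures are symmetric, so $(G,F)$ and $(G\varphi,\psi F)$ have the same finite pure loss $\ell$. Including the identity terms gives

$$
\mathcal L_{\rm ext}(G,F)=\ell,\qquad \mathcal L_{\rm ext}(G\varphi,\psi F)=\ell+6m\,\alpha_{\rm id}.
$$

The right side of (1) is $\ell+4m\,\alpha_{\rm id}$, so (1) fails for every $\alpha_{\rm id}>0$. Proposition 2.2 holds here with equality. The gap in the published argument is that the displacement of $\varphi$ is averaged over $\nu$ and then treated as an average over $\mu$.

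## 4 Discussion and future work

An exact solution makes the two domains into one probability space with two sets of labels. With a single set of labels, the kernel is the automorphism group itself. The theorem was already elementary, and the gain over the categorical argument is correspondingly modest: its three verifications are replaced by the single check $G(X_0)\subset Y_0$.

The relabelling also shows where the ambiguity comes from. Condition (K) sees only the measures, so any method of selecting one solution must use further structure, such as a norm, a network architecture or auxiliary labels. The identity term uses the norm, and Corollary 2.3 confirms the limit that MAT placed on its effect. A natural next question is how the corrected bound approaches the asymptotic one as a function of the pure loss.

## References

E. de Bézenac, I. Ayed and P. Gallinari. Optimal unsupervised domain translation. arXiv:1906.01292, 2019.

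T. Galanti, L. Wolf and S. Benaim. The role of minimal complexity functions in unsupervised learning of semantic mappings. ICLR, 2018. arXiv:1709.00074.

F. Liese and I. Vajda. On divergences and informations in statistics and information theory. *IEEE Transactions on Information Theory* 52(10):4394–4412, 2006.

N. Moriakov, J. Adler and J. Teuwen. Kernel of CycleGAN as a principle homogeneous space. ICLR, 2020. arXiv:2001.09061.

V. A. Rokhlin. On the fundamental ideas of measure theory. *Matematicheskii Sbornik* 25(67):107–150, 1949.

S. Shrestha and X. Fu. Towards identifiable unsupervised domain translation: a diversified distribution matching approach. ICLR, 2024. arXiv:2401.09671.

S. Shrestha, S. Timilsina, H.-S. Nguyen and X. Fu. Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918, 2026.

J.-Y. Zhu, T. Park, P. Isola and A. A. Efros. Unpaired image-to-image translation using cycle-consistent adversarial networks. ICCV, 2017. arXiv:1703.10593.

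## A Background

The facts below are classical; see Liese and Vajda (2006) for the general theory. Let $f$ be convex on $(0,\infty)$ with $f(1)=0$. Let $\Phi(a,b)=b\,f(a/b)$, extended to $a,b\ge0$ by the usual limits, with $\Phi(0,0)=0$. This function is convex, lower semicontinuous and positively homogeneous. If probability measures $p,q$ have densities $a,b$ with respect to $\rho=p+q$, then

$$
D_f(p\Vert q)=\int\Phi(a,b)\,d\rho .
$$

A measurable bijection $T$ with measurable inverse carries $\rho$ to $T_*\rho$ and the densities to $aT^{-1}$ and $bT^{-1}$. Hence $D_f(T_*p\Vert T_*q)=D_f(p\Vert q)$, which is the invariance under relabelling used in Proposition 2.2.

**Lemma A.1.** *If $D_f(p_i\Vert q)\to0$, then $\int g\,dp_i\to\int g\,dq$ for every bounded measurable $g$.*

*Proof.* Fix a measurable set $A$ and put $s=q(A)$. Let

$$
d(t)=\Phi(t,s)+\Phi(1-t,1-s)
$$

be the divergence between the two-point distributions $(t,1-t)$ and $(s,1-s)$. Jensen's inequality on $A$ and on its complement gives $d(p_i(A))\le D_f(p_i\Vert q)$.

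The function $d$ is convex and nonnegative, and by our assumption on $D_f$ it vanishes only at $s$. It is therefore bounded away from zero outside each neighbourhood of $s$, so $p_i(A)\to q(A)$. This proves the lemma for simple functions, and uniform approximation gives the general case. ∎
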